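\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\title{Sample Complexity of Finding the Indispensable Moves\\ of Random Nontransitive Games in Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A move of a generic symmetric zero-sum game is indispensable if the Nash equilibrium uses it. We determine how many duels are needed to find these moves in a random $n$-move game with standard Gaussian pay-offs and noise. After $T$ rounds of duels between all pairs, where $1\le T=o(n^3)$, the least possible expected fraction of misclassified moves is
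\[
\frac{1+o(1)}{\pi}\arccos\sqrt{\cos\alpha},\qquad\text{where}\quad \tan\alpha-\alpha=\frac{\pi}{T}.
\]
Thus the error decays as $T^{-1/3}$. A vote among resampled games attains it, whereas solving the empirical game takes asymptotically $\sqrt2$ times as many rounds when $1\ll T\ll n^3$. Choosing the duels adaptively saves at most a constant factor: error $\epsilon$ takes $\Theta(n^2/\epsilon^3)$ duels for $1/n\ll\epsilon\ll1$, and exact identification with constant probability takes $\Theta(n^5)$. When the noise level is fixed and $n\to\infty$, the formula for the optimal error extends to random tournaments and to symmetric atomless sub-Gaussian pay-offs.
\end{abstract}

\section{Introduction}

\paragraph{Dueling bandits}
In a dueling bandit problem \cite{YJ}, a learner selects pairs of items and observes noisy comparisons. The usual goal is to find an item that beats all others. When no such item exists, its role is taken by an optimal lottery over the items, called a von Neumann winner \cite{Dudik}. This paper asks how many duels it takes to learn which items that lottery uses.

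\paragraph{Nontransitive win-lose relation}
A rational player of rock-paper-scissors needs all three moves. A win-lose relation on $n$ moves is a tournament. It also has a unique optimal lottery, whose support is called the bipartisan set \cite{FR,LLL}. This set turns out to be very sensitive to noise. Take a uniformly random tournament, and suppose that each relation is reported wrongly with probability $1\%$, independently. We prove that, as $n\to\infty$, solving the reported game misclassifies about $17.6\%$ of the moves on average. The best possible method misclassifies about $15.7\%$.

\paragraph{Game theory}
A symmetric zero-sum game is given by a skew-symmetric matrix $A=(a_{ij})\in\R^{n\times n}$, where $a_{ij}$ is the gain of move $i$ against move $j$. A probability vector $x$ is a \emph{Nash equilibrium} if $Ax\le0$. For generic $A$ the equilibrium is unique. We write $S(A)$ for its support and call the moves in $S(A)$ \emph{indispensable}. The game is \emph{non-redundant}, or completely mixed, if every move is indispensable.

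\paragraph{Completely mixed Nash and random games}
Kaplansky \cite{Kap} characterized non-redundant games by the signs of their principal Pfaffians. Lu and Kijima \cite{LK} studied how to test non-redundancy from rounds of duels between all pairs. Their bounds depend on a condition parameter of $A$ and on the smallest equilibrium weight. They left open the problem of finding all indispensable moves, and the effect of adaptive sampling. The following known fact shows why the former is the main question for a typical game.

\begin{theorem}[Fisher and Reeves \cite{FRe}, Brandl \cite{Brandl}]\label{thm:known}
If $A$ is a uniformly random tournament, or has independent standard Gaussian entries above the diagonal, then $S(A)$ is uniformly distributed over the sets of odd size.
\end{theorem}

So a large random game is almost never non-redundant, and about half of its moves are indispensable. The difficulty is to find out which half.

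\paragraph{Problem and contribution}
The \emph{error} of an estimate $\hat S$ is $\E|\hat S\triangle S(A)|/n$, where the expectation is over both the game and the duels. For standard Gaussian pay-offs and noise, we prove the following.
\begin{itemize}
\item We determine the optimal error after $T$ rounds up to a factor $1+o(1)$, for all $1\le T=o(n^3)$ (Theorem~\ref{thm:curve}). For large $T$ it is about $0.475\,T^{-1/3}$. The support of the empirical game has error about $0.534\,T^{-1/3}$.
\item The empirical game gives $S(A)$ exactly with probability $1-O(\sqrt{n^3/T})$. This also holds for a game conditioned to be non-redundant (Theorem~\ref{thm:exact}).
\item The rate $T^{-1/3}$ and the threshold $T\asymp n^3$ remain optimal among all adaptive algorithms with the same number of duels (Theorem~\ref{thm:lower}).
\end{itemize}
At a fixed noise level, we extend the limiting formulas to tournaments and to other symmetric pay-off distributions (Theorem~\ref{thm:univ}). All these results concern the average case.

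The main tool is an exact formula for the joint density of the equilibria of two correlated games. It compares the pair with $n$ independent bivariate Gaussians. The comparison loses only a polynomial in the number of moves that change status, so it remains effective up to the threshold for exact identification.

\paragraph{Other related work}
Instance-dependent bounds are known for games with two columns \cite{MJR}, for pure equilibria \cite{MBJR}, and for Condorcet winners \cite{STV}. For mixed equilibria of general size, the algorithms in \cite{MJR2,JZ} identify the support with a number of samples governed by gaps and condition parameters of the instance. These results do not determine the error when there are too few samples for exact identification.

The value and the equilibrium of a single random game are studied in \cite{BE,CM,Zhou}, and equilibria of random Lotka--Volterra systems in \cite{Bunin,GHN}. Our problem needs the joint law of two equilibria, at a correlation that may tend to one with $n$.

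We use several ideas from elsewhere. Our change of variables is of Kac--Rice type, as used for equilibria by McLennan \cite{McL} and for pairs of critical points by Subag \cite{Subag}. The passage from the overlap of two posterior samples to the Bayes error follows the analysis of the perceptron by Opper and Haussler \cite{OH}. The extension to other distributions uses Lindeberg's method with a soft minimum, as in Chatterjee \cite{Chat}.

\section{Preliminary}\label{sec:prelim}

\subsection{Terminology}
Let $[n]=\{1,\dots,n\}$. Norms without a subscript are Euclidean or operator norms. For a vector $w$, let $w_+$ and $w_-$ be its positive and negative parts, and let $w_I$ be its projection to the coordinate subspace $\R^I$. For a subspace $U$, let $P_U$ be the orthogonal projection to $U$, and let $A_U$ be the map $P_UA$ restricted to $U$. The principal submatrix on $I\subseteq[n]$ is $A_I$. The letters $c,C$ denote positive constants that may change from line to line.

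A skew-symmetric matrix is \emph{generic} if all its principal minors of even order are nonzero. We scale equilibria to have Euclidean norm one, and write
\[
x=x(A),\qquad s=-Ax,\qquad S=S(A),\qquad k=|S|,\qquad U=\R^S\cap x^\perp .
\]
For $0<\rho<1$, define $\alpha(\rho)\in(0,\pi/2)$ and $e^*(\rho)$ by
\begin{equation}\label{eq:alpha}
\tan\alpha(\rho)-\alpha(\rho)=\pi\,\frac{1-\rho}{\rho},
\qquad
e^*(\rho)=\frac1\pi\arccos\sqrt{\cos\alpha(\rho)}.
\end{equation}
If $\rho$ is bounded away from zero, then $\alpha(\rho)^3\asymp1-\rho$. We use Sheppard's formula: two jointly Gaussian centered variables with correlation $r$ have opposite signs with probability $\arccos(r)/\pi$.

\subsection{Assumptions}
\paragraph{On the pay-off matrix and the duels}
Our main model is as follows.

\begin{condition}\label{cond:A}
$A$ is a \emph{Gaussian game}: it is skew-symmetric, and the $a_{ij}$ for $i<j$ are independent $N(0,1)$ variables.
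\end{condition}

\begin{condition}\label{cond:X}
A duel between $i<j$ returns $a_{ij}$ plus an independent $N(0,1)$ variable.
\end{condition}

A \emph{round} consists of one duel for each pair. Let $\hat A$ be the skew-symmetric matrix of empirical means after $T$ rounds, and put $\rho=T/(T+1)$. Then $\sqrt\rho\,\hat A$ is a Gaussian game whose entries have correlation $\sqrt\rho$ with those of $A$. Given the data, $A$ is distributed as $\rho\hat A+\sqrt{1-\rho}\,Z$ for a Gaussian game $Z$.

\paragraph{On other pay-off distributions}
Theorem~\ref{thm:univ} uses the following weaker assumption.

\begin{condition}\label{cond:gen}
$A$ is skew-symmetric, and the $a_{ij}$ for $i<j$ are i.i.d. Their law does not depend on $n$, is symmetric about zero and sub-Gaussian, and has variance one. It is either atomless or uniform on $\{-1,1\}$.
\end{condition}

Such a matrix is almost surely generic. In the atomless case, each Pfaffian is a nonzero polynomial in the entries. In the other case, each Pfaffian is an odd integer.

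\subsection{The equilibrium of a single game}
The next three lemmas follow from standard arguments, which we give in Appendix~\ref{apx:prelim}. Part (iii) below is the argument behind Theorem~\ref{thm:known}.

\begin{lemma}\label{lem:basic}
Let $A$ be generic.
\begin{enumerate}
\item[(i)] The equilibrium is unique, $k$ is odd, and $s_i>0$ exactly for $i\notin S$.
\item[(ii)] Let $x^{(i)}$ be the unit equilibrium of the game without move $i$, and put $h_i(A)=\sum_{j\ne i}a_{ij}x^{(i)}_j$. Then $i\in S$ if and only if $h_i(A)>0$.
\item[(iii)] Assume Condition~\ref{cond:gen}. Let $F\ge0$ satisfy $F(\Delta A\Delta)=F(A)$ for all diagonal sign matrices $\Delta$. Then $\E[F(A);S(A)=S]=2^{1-n}\E F(A)$ for every set $S$ of odd size.
\end{enumerate}
\end{lemma}

Expanding a Pfaffian along a row, after a rotation, shows that the determinant of a Gaussian game of order $2j$ is a product of independent $\chi^2_1,\chi^2_3,\dots,\chi^2_{2j-1}$ variables. Its first two moments are therefore
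\begin{equation}\label{eq:det}
(2j-1)!!\qquad\text{and}\qquad(2j-1)!!\,(2j+1)!!.
\end{equation}
Put $D_k=(k-2)!!$. For odd $k$, the $\chi_k$ density is $\lambda^{k-1}e^{-\lambda^2/2}/(D_k\sqrt{\pi/2})$.

\begin{lemma}\label{lem:one}
Write $A=xs^\top-sx^\top+A^\perp$, so that $A^\perp$ is a skew-symmetric map of $x^\perp$. On the generic matrices with support $S$, Lebesgue measure is
\begin{equation}\label{eq:jac}
dA=\det(A_U)\,dx\,ds\,dA^\perp .
\end{equation}
Here $x$ ranges over the positive part of the unit sphere of $\R^S$, and $s$ over the positive orthant of $\R^{S^c}$. For a Gaussian game, the following hold.
\begin{enumerate}
\item[(i)] Given $S$, the vector $x$ is uniform and independent of $s$, and the coordinates of $s$ outside $S$ are independent half-normal variables. If $\lambda\sim\chi_k$ given $A$, then $z=\lambda x-s$ is a standard Gaussian vector conditioned to have an odd number of positive coordinates.
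\item[(ii)] Given $(S,x,s)$, the law of $A^\perp$ is that of a Gaussian game on $x^\perp$, reweighted by $\det(A_U)/D_k$. In particular, it is invariant under orthogonal maps of $U$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:spec}
For a Gaussian game conditioned on its support, $\E\|A_U^{-1}\|_F^2=k-1$. Moreover, for each $\delta>0$ there is $K$ such that, with probability at least $1-\delta$, the $m$-th smallest singular value of $A_U$ is at most $Km/\sqrt k$ for all $m<\lfloor k/4\rfloor$.
\end{lemma}

\section{Identification of the Indispensable Moves}\label{sec:upper}

By Lemma~\ref{lem:basic}(ii), the status of a move is the sign of the inner product of its row with an independent unit vector. The error of an estimate is therefore governed by the angle between two equilibria. We first determine this angle.

\subsection{Understanding two correlated games --- as a preliminary step}

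Let $A$ and $B$ be Gaussian games such that the pairs $(a_{ij},b_{ij})$, $i<j$, are independent and jointly Gaussian with correlation $\rho\in(0,1)$. Primed symbols refer to $B$. Put
\[
\kappa=x\cdot x'\in[0,1],\qquad q=\rho\kappa,\qquad u=x'\cdot s,\qquad v=x\cdot s'.
\]

\begin{theorem}\label{thm:overlap}
Let $\rho=\rho_n$ be bounded away from zero, and put $\alpha=\alpha(\rho)$. If $n\alpha\to\infty$, then $\E|q-\cos\alpha|=o(\alpha^2)$.
\end{theorem}

Given $(A,B)$, draw independent $\lambda\sim\chi_k$ and $\lambda'\sim\chi_{k'}$, and set $z=\lambda x-s$ and $z'=\lambda'x'-s'$. The pair $(z,z')$ determines $S,x,s,\lambda$ and their primed versions. Let $p_r(z,z')$ be the density under which the pairs $(z_i,z'_i)$ are independent standard bivariate Gaussians with correlation $r$.

\begin{lemma}\label{lem:two}
Almost everywhere on the set where $k$ and $k'$ are odd and at least $3$, the density of $(z,z')$ is
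\[
f(z,z')=\frac{4J}{D_kD_{k'}}\,\frac{1-q^2}{\sqrt{1-\rho^2}}\;p_q(z,z')\,e^{-W_++W_-}.
\]
Here $J=\E[\det A_U\det B_{U'}\mid Ax=-s,\ Bx'=-s']$, with $x,s,x',s'$ held fixed, and
\[
W_\pm=\frac{\rho\,\bigl(u\pm v-\kappa(1\mp\rho)(\lambda\pm\lambda')\bigr)^2}{4(1\mp\rho)(1-q^2)}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:jac} to both matrices. The density of $(x,s,x',s')$ is then $J$ times the Gaussian density of $(Ax,Bx')$ at $(-s,-s')$. For fixed vectors,
\begin{equation}\label{eq:cov}
\E[(w^\top Ay)(w'^\top By')]=\rho\bigl[(w\cdot w')(y\cdot y')-(w\cdot y')(y\cdot w')\bigr].
\end{equation}
Hence the components of $Ax$ and $Bx'$ in $\{x,x'\}^\perp$ form $n-2$ independent standard pairs with correlation $q$. The remaining components lie along the unit vectors $(x'-\kappa x)/\sqrt{1-\kappa^2}$ and $(x-\kappa x')/\sqrt{1-\kappa^2}$, whose inner product is $-\kappa$. They form one more independent standard pair, with correlation $-\rho$. The Gaussian density is thus
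\[
(2\pi)^{1-n}(1-q^2)^{1-n/2}(1-\rho^2)^{-1/2}e^{-Q/2},
\]
where
\begin{align*}
(1-q^2)Q&=\|s\|^2+\|s'\|^2-2q\,s\cdot s'
-\frac{u^2+v^2+2q\kappa uv}{1-\kappa^2}
+\frac{1-q^2}{1-\rho^2}\cdot\frac{u^2+v^2+2\rho uv}{1-\kappa^2}\\
&=\|s\|^2+\|s'\|^2-2q\,s\cdot s'+\frac{\rho(u+v)^2}{2(1-\rho)}-\frac{\rho(u-v)^2}{2(1+\rho)}.
\end{align*}
We have $\|z\|^2=\lambda^2+\|s\|^2$ and $z\cdot z'=\lambda\lambda'\kappa-\lambda'u-\lambda v+s\cdot s'$. Expanding the squares in $W_\pm$ gives
\[
Q+\lambda^2+\lambda'^2=\frac{\|z\|^2+\|z'\|^2-2q\,z\cdot z'}{1-q^2}+2W_+-2W_-.
\]
Multiply by the two $\chi$ densities, and use $dz=\lambda^{k-1}d\lambda\,dx\,ds$.
\end{proof}

\begin{lemma}\label{lem:J}
We have $J\le3D_kD_{k'}R_1R_2/\sqrt{(k-2)(k'-2)}$, where
\[
R_1=\frac{\|s'_S\|^2+n\|x'_{S^c}\|^2+n(1-\rho^2)}{1-q^2}
\]
and $R_2$ is obtained by exchanging the two games.
\end{lemma}

\begin{proof}
Write $P_Ux'=\gamma e$ with a unit vector $e\in U$, so that $\gamma^2=1-\kappa^2-\|x'_{S^c}\|^2$. Let $U_0=U\cap e^\perp$, which is orthogonal to $x$, $x'$ and $s$. Put $g=P_{U_0}Ae$. Expanding the Pfaffian gives $\det A_U=\|g\|^2\det A_{U_0\cap g^\perp}$.

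By \eqref{eq:cov}, $A_{U_0}$ is independent of $(g,Ax,Bx')$. Also, $g$ is correlated with $(Ax,Bx')$ only through $P_{U_0}(Bx'-qAx)$. The latter has covariance $(1-q^2)I$, and its covariance with $g$ is $\rho\gamma I$. Under the conditioning, $g$ is therefore Gaussian with mean and covariance
\[
-\frac{\rho\gamma}{1-q^2}P_{U_0}s'
\qquad\text{and}\qquad
\frac{1-\rho^2+\rho^2\|x'_{S^c}\|^2}{1-q^2}\,I.
\]
Since $\rho^2\gamma^2\le1-q^2$, its conditional moments satisfy $\E\|g\|^2\le R_1$ and $\E\|g\|^4\le3R_1^2$. By \eqref{eq:det} with $2j=k-3$, the conditional second moment of $\det A_U$ is at most $3R_1^2D_k^2/(k-2)$. The same argument applies to $B$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Fix $\epsilon\in(0,1)$. Constants may depend on $\epsilon$ and on the lower bound for $\rho$, and $n$ is large. Put $\sigma^2=1-\rho\asymp\alpha^3$, and note that $\sigma^2\le1-q\le1$. For $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta\ge\sigma$, define
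\[
\cE_\beta=\{\beta^2/4<1-q\le\beta^2,\ |q-\cos\alpha|\ge\epsilon\alpha^2\},
\qquad N=n(\beta+\sigma^2/\beta^2).
\]
Then $cn\alpha\max\{\beta/\alpha,\alpha^2/\beta^2\}\le N\le2n$. We will show that
\begin{equation}\label{eq:tail}
\Pp(\cE_\beta)\le CN^3e^{-cN}.
\end{equation}
This proves the theorem, since it gives
\[
\E|q-\cos\alpha|\le\epsilon\alpha^2+\sum_\beta(\alpha^2+\beta^2)\Pp(\cE_\beta)=(\epsilon+o(1))\alpha^2.
\]

\emph{Step 1: restricting the norms.}
Let $0<\eta\le1/10$. Let $\cG_0$ be the event that $k$ and $k'$ are within $\eta\sqrt{nN}$ of $n/2$, and that $\|s\|^2,\|s'\|^2\le0.55n$. By Lemma~\ref{lem:one}(i), $\Pp(\cG_0^c)\le Ce^{-c\eta^2N}$. Put
\[
\cG=\cG_0\cap\{|\lambda-\sqrt{n/2}|\le1,\ |\lambda-\lambda'|\le\beta\}.
\]
The $\chi_k$ density is at least $c\exp(-C(\lambda-\sqrt k)^2)$ for $\lambda\ge\sqrt k/2$. So $\Pp(\cG\mid A,B)\ge c\beta e^{-C\eta^2N}$ on $\cG_0$, and
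\begin{equation}\label{eq:step1}
\Pp(\cE_\beta)\le Ce^{-c\eta^2N}+C\beta^{-1}e^{C\eta^2N}\,\Pp(\cE_\beta\cap\cG).
\end{equation}
The constants here and in Steps 2 and 3 do not depend on $\eta$.

\emph{Step 2: passing to independent coordinates.}
Define
\[
\xi_i=\mathbf 1\{z_iz_i'<0\}\frac{(z_i-z_i')^2}{\beta^2},
\qquad R=\frac{n\sigma^2}{\beta^2}+\sum_i\xi_i .
\]
On $\cE_\beta\cap\cG$ we have $k,k'\ge n/3$ and $R_1,R_2\le CR$. Lemmas~\ref{lem:two} and~\ref{lem:J} give
\[
f\le C\frac{\beta^2}{n\sigma}R^2\,p_q\,e^{-W_++W_-}.
\]
The parameter $q$ still depends on $(z,z')$. To remove this dependence, consider
\[
\log p_r=-n\log2\pi-\frac n2\log(1-r^2)-\frac{\|z+z'\|^2}{4(1+r)}-\frac{\|z-z'\|^2}{4(1-r)}
\]
as a function of $\tau=1/(1-r)$. The last term is linear. Since $\|z+z'\|^2\le Cn$ on $\cG$, the other terms have second derivative $O(n/\tau^2)$ for $\tau\ge3/4$. Jensen's inequality on the interval $|(1-q)\tau-1|\le n^{-1/2}$ yields
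\[
p_q(z,z')\le C\frac{\sqrt n}{\beta^2}\int_{|r-q|\le2\beta^2/\sqrt n}p_r(z,z')\,dr .
\]
Let $\cH_r=\cE_\beta\cap\cG\cap\{|q-r|\le2\beta^2/\sqrt n\}$. This set is empty unless $1-r\asymp\beta^2$ and $r\ge-2/\sqrt n$, so we consider only such $r$. They lie in an interval of length $O(\beta^2)$. Fubini's theorem and H\"older's inequality give
\begin{equation}\label{eq:holder}
\Pp(\cE_\beta\cap\cG)\le C\frac{\beta^2}{\sigma\sqrt n}\sup_r\,
(\E_rR^8)^{1/4}\;\E_r[e^{-4W_+};\cH_r]^{1/4}\;\E_r[e^{2W_-};\cH_r]^{1/2},
\end{equation}
where $\E_r$ and $\Pp_r$ refer to the density $p_r$.

\emph{Step 3: the three factors.}
Under $p_r$, the variables $z_i+z'_i$ and $z_i-z_i'$ are independent, with variances of order $1$ and $\beta^2$. Also, $z_iz_i'<0$ means $|z_i+z_i'|<|z_i-z_i'|$. Therefore
\begin{equation}\label{eq:xi}
\E_re^{c\xi_i}\le1+C\beta .
\end{equation}
It follows that $\E_re^{cR}\le e^{CN}$, so the first factor in \eqref{eq:holder} is at most $CN^2$.

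For the other factors, put $Y_i=(z_iz_i')_-$ and $X_i=Y_i\operatorname{sgn}z_i'$. Their averages over $i$ satisfy $n\bar Y=\lambda'u+\lambda v$ and $n\bar X=\lambda'u-\lambda v$. Polar coordinates show that $Y_i$ is distributed as $L(\cos\psi-r)_+$, where $L$ is standard exponential and $\psi$ is independent and uniform on $[0,\pi]$. Define
\[
\mu(r)=\E_rY_i=\frac{\sqrt{1-r^2}-r\arccos r}{\pi},
\qquad
\nu(r)=\frac{1-\rho}{\rho}\,r .
\]
The function $\nu$ is increasing, and $\mu'(r)=-\arccos(r)/\pi$. By \eqref{eq:alpha}, the two functions cross at $r=\cos\alpha$. On $\cE_\beta$ we have $|q-\cos\alpha|\ge c\max\{\alpha,\beta\}^2$, and hence
\begin{equation}\label{eq:gap}
|\mu(q)-\nu(q)|\ge|\mu(q)-\mu(\cos\alpha)|\ge c_1(\beta^3+\sigma^2)
\end{equation}
for a constant $c_1>0$. On $\cH_r$ we also have $|\mu(r)-\mu(q)|\le C\beta^3/\sqrt n$ and, because $u,v\ge0$,
\[
W_+\ge\frac{cn}{\sigma^2\beta^2}\Bigl((1+O(n^{-1/2}))\bar Y-\nu(q)\Bigr)^2 .
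\]
Since $0\le Y_i\le\beta^2\xi_i$, \eqref{eq:xi} implies $\log\E_r\exp(\zeta(Y_i-\mu(r))/\beta^2)\le C\beta\zeta^2$ for $|\zeta|\le c$. Chernoff's bound gives
\[
\Pp_r\bigl(|\bar Y-\mu(r)|\ge\tfrac12c_1(\beta^3+\sigma^2)\bigr)\le2e^{-cN}.
\]
On the rest of $\cH_r$, \eqref{eq:gap} gives $W_+\ge cn(\beta^3+\sigma^2)^2/(\sigma^2\beta^2)\ge cN$. Thus the second factor is at most $Ce^{-cN}$.

For the third factor, we have on $\cH_r$
\[
u-v-\kappa(1+\rho)(\lambda-\lambda')=\frac{n\bar X}{\lambda}+O(\beta),
\qquad
|\bar X|\le\frac{\max\{\lambda'\|s\|,\lambda\|s'\|\}}n\le0.55 .
\]
Put $\chi=|\bar X|/(1-r)$ and $g(t)=t\min\{t,1/2\}$. Using $\rho/(1+\rho)\le1/2$, $1-q^2\ge1-q$ and $\lambda^2\sim n/2$, we obtain
\[
W_-\le C+0.27\,\frac{n\bar X^2}{1-r}\le C+0.3\,n\,g(\chi).
\]
The variable $X_i$ is symmetric, as is seen by exchanging $z_i$ and $z_i'$. Let $\omega=(\cos\psi-r)_+/(1-r)\in[0,1]$. Then $\omega\le(\cos\psi)_++O(n^{-1/2})$, so $\E\omega^2\le1/4+o(1)$. For $|\zeta|\le1/2$,
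\[
\E_re^{\zeta X_i/(1-r)}=\E\frac1{1-\zeta^2\omega^2}\le e^{0.34\zeta^2}.
\]
Taking $\zeta=\pm\min\{t,1/2\}$ gives $\Pp_r(\chi\ge t)\le2e^{-0.66\,ng(t)}$. As $0.6<0.66$, the third factor is bounded.

\emph{Step 4: conclusion.}
We have $\beta/(\sigma\sqrt n)\le C(\beta/\alpha)/\sqrt{n\alpha}\le CN$. So \eqref{eq:step1} and \eqref{eq:holder} give
\[
\Pp(\cE_\beta)\le Ce^{-c\eta^2N}+CN^3e^{(C\eta^2-c)N}.
\]
A sufficiently small fixed $\eta$ yields \eqref{eq:tail}.
\end{proof}

Theorem~\ref{thm:overlap} holds along every sequence with $n\alpha\to\infty$, and $1-\cos\alpha\le\alpha^2/2$. Hence there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:finite}
\E(1-q)\le\alpha(\rho)^2\qquad\text{whenever }\rho\ge1/2\text{ and }n\alpha(\rho)\ge C_0 .
\end{equation}

\subsection{Algorithm and theorem}

\begin{algorithm}[h]
\caption{Find the indispensable moves by a vote}\label{alg:vote}
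\nl Run $T$ rounds, compute $\hat A$, and set $\rho\gets T/(T+1)$\;
\nl \For{$l=1,\dots,M$}{
\nl Draw an independent Gaussian game $Z_l$\;
\nl Compute $S_l=S(\rho\hat A+\sqrt{1-\rho}\,Z_l)$ by linear programming\;}
\nl Output the moves that belong to more than half of $S_1,\dots,S_M$\;
\end{algorithm}

\begin{theorem}\label{thm:curve}
Assume Conditions~\ref{cond:A} and~\ref{cond:X}. Let $n\to\infty$ and $1\le T=o(n^3)$, and put $\rho=T/(T+1)$.
\begin{enumerate}
\item[(a)] The minimum error of any estimate based on $T$ rounds is $(1+o(1))e^*(\rho)$. The error of Algorithm~\ref{alg:vote} is at most $1+8/\sqrt M$ times the minimum.
\item[(b)] The error of $S(\hat A)$ is $(1+o(1))\alpha(\sqrt\rho)/\pi$.
\end{enumerate}
If also $T\to\infty$, the minimum error and the error of $S(\hat A)$ are asymptotic to
\[
\frac1{\pi}\Bigl(\frac{3\pi}{2\sqrt2\,T}\Bigr)^{1/3}
\qquad\text{and}\qquad
\frac1{\pi}\Bigl(\frac{3\pi}{2T}\Bigr)^{1/3},
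\]
respectively.
\end{theorem}

\begin{proof}
By symmetry it suffices to consider move $n$. We use repeatedly that $|\arccos r-\arccos r'|\le C|r-r'|^{1/2}$.

For (b), condition on the entries of $A$ and $\sqrt\rho\hat A$ that do not involve move $n$. The two values of $h_n$ are then standard Gaussians. Their correlation is the quantity $q$ for the two games on $n-1$ moves. The claim follows from Lemma~\ref{lem:basic}(ii), Sheppard's formula and Theorem~\ref{thm:overlap}.

For (a), let $\alpha=\alpha(\rho)$ and $p=\Pp(n\in S(A)\mid\hat A)$. The minimum error is $\E\phi(p)$, where $\phi(p)=\min\{p,1-p\}$. Let $A'$ be a conditionally independent copy of $A$ given $\hat A$. Then $A$ and $A'$ have correlation $\rho$. In this proof, let $x$ and $x'$ be their unit equilibria with move $n$ deleted. Put $\bar x=\E[x\mid\hat A]$, and let $\bar a$ be the posterior mean of $(a_{nj})_{j<n}$. With independent standard Gaussians $g$ and $g'$, define
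\[
\tilde h=\bar a\cdot\bar x+\sqrt{1-\rho\|\bar x\|^2}\,g,
\qquad
\tilde h'=\bar a\cdot\bar x+\sqrt{1-\rho\|\bar x\|^2}\,g',
\qquad
\tilde p=\Pp(\tilde h>0\mid\hat A).
\]
Given all entries not involving move $n$, the pairs $(h_n(A),h_n(A'))$, $(h_n(A),\tilde h)$ and $(\tilde h,\tilde h')$ are standard Gaussian pairs with correlations
\[
\rho\,x\cdot x',\qquad\rho\,x\cdot\bar x,\qquad\rho\|\bar x\|^2 .
\]
The last two are conditional expectations of the first. By Theorem~\ref{thm:overlap}, all three are within $o(\alpha^2)$ of $\cos\alpha$ in $L^1$.

The probabilities that both members of these pairs are positive are $\E p^2$, $\E p\tilde p$ and $\E\tilde p^2$. By Sheppard's formula, each equals $\frac12-\frac{\alpha}{2\pi}+o(\alpha)$. Since $\E p=\E\tilde p=1/2$, we get
\[
\E(p-\tilde p)^2=o(\alpha),\qquad
\E p(1-p)=\frac{\alpha}{2\pi}+o(\alpha),\qquad
\E\tilde p(1-\tilde p)=\frac{\alpha}{2\pi}+o(\alpha).
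\]
The function $\phi$ is $1$-Lipschitz and satisfies $\phi(p)^2\le p(1-p)$. So the $L^2$ norms of $\phi(p)$ and $\phi(\tilde p)$ are $O(\sqrt\alpha)$ and differ by $o(\sqrt\alpha)$. The identity $\phi(p)=p(1-p)+\phi(p)^2$ now gives $\E\phi(p)=\E\phi(\tilde p)+o(\alpha)$. Finally, $\E\phi(\tilde p)$ is the probability that $\tilde h$ and $\bar a\cdot\bar x$ have opposite signs. Hence
\[
\E\phi(\tilde p)=\frac1\pi\E\arccos\sqrt{\rho\|\bar x\|^2}=e^*(\rho)+o(\alpha),
\]
where we used $2\arccos\sqrt r=\arccos(2r-1)$. As $e^*(\rho)\asymp\alpha$, this proves the formula.

Given the data, the votes for move $n$ are independent Bernoulli variables with mean $p$. By Chebyshev's inequality, the conditional error of the vote exceeds $\phi=\phi(p)$ by at most
\[
\min\Bigl\{1-2\phi,\ \frac{4\phi}{M(1-2\phi)}\Bigr\}\le\frac{8\phi}{\sqrt M}.
\]
The last inequality is checked separately for $\phi\le1/4$ and $\phi>1/4$. The asymptotic expressions follow from $\tan\alpha-\alpha\sim\alpha^3/3$.
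\end{proof}

The next theorem covers larger $T$. Its case $S=[n]$ is that of a random non-redundant game. It and Theorem~\ref{thm:univ} are proved in Appendix~\ref{apx:upper}.

\begin{theorem}\label{thm:exact}
Assume Conditions~\ref{cond:A} and~\ref{cond:X}. For all $n$, all $T\ge1$ and every $S\subseteq[n]$ of odd size,
\[
\Pp\bigl(S(\hat A)\ne S\mid S(A)=S\bigr)\le C\sqrt{n^3/T},
\]
where $C$ is an absolute constant.
\end{theorem}

At a fixed noise level, the limiting errors depend on the distributions only through a correlation.

\begin{theorem}\label{thm:univ}
Let $A$ satisfy Condition~\ref{cond:gen}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $B$ also satisfy Condition~\ref{cond:gen}. Suppose that the pairs $(a_{ij},b_{ij})$, $i<j$, are i.i.d.\ with a fixed law and correlation $\rho\in(0,1)$. Then $\rho\,x(A)\cdot x(B)\to\cos\alpha(\rho)$ in probability, and $\E|S(A)\triangle S(B)|/n\to\alpha(\rho)/\pi$.
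\item[(b)] Suppose that the learner observes data $O_{ij}$, where the pairs $(a_{ij},O_{ij})$, $i<j$, are i.i.d.\ with a fixed law. If $\rho=\operatorname{Var}\E[a_{12}\mid O_{12}]$ lies in $(0,1)$, then the minimum error tends to $e^*(\rho)$.
\end{enumerate}
\end{theorem}

The figures for tournaments in the introduction are $\alpha(0.98)/\pi\approx0.176$ and $e^*(0.98^2)\approx0.157$.

\section{Lower Bound of the Sample Complexity}\label{sec:lower}

An adaptive algorithm chooses each duel after seeing all earlier results, and may be randomized. It can, for example, concentrate on the moves whose status is still uncertain. This saves at most a constant factor.

\begin{theorem}\label{thm:lower}
Assume Conditions~\ref{cond:A} and~\ref{cond:X}. For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $T$ is an integer with $1\le T\le c_\delta n^3$, then the output $\hat S$ of any adaptive algorithm that uses at most $T\binom n2$ duels satisfies
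\[
\Pp\bigl(|\hat S\triangle S(A)|\le c_\delta\,nT^{-1/3}\bigr)\le\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{apx:lower}. It uses a subspace of dimension $m\asymp nT^{-1/3}$ on which $A_U$ is small. A nearby game can have the same support only if it nearly satisfies $m$ linear equations, one for each direction in this subspace. The equations are spread over so many pairs that the learner cannot resolve them. Each candidate support then has posterior probability at most $e^{-cm}$, apart from an exceptional event.

\begin{corollary}
Assume Conditions~\ref{cond:A} and~\ref{cond:X}. There are absolute constants $c,C$ such that, for $C/n\le\epsilon\le c$, error $\epsilon$ takes $\Theta(n^2/\epsilon^3)$ duels. Identifying $S(A)$ exactly with any fixed probability in $(0,1)$ takes $\Theta(n^5)$ duels. Both statements hold with or without adaptivity.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. By \eqref{eq:finite} and the proof of Theorem~\ref{thm:curve}(b), $S(\hat A)$ has error $O(T^{-1/3})$ when $T\le cn^3$. Theorem~\ref{thm:exact} gives the remaining upper bound.
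\end{proof}

\section{Concluding Remarks}

For Gaussian games, we determined the optimal error in finding the indispensable moves for all $T=o(n^3)$, and showed that $n^3$ rounds is the threshold for exact identification. Adaptive sampling changes neither the exponent nor the order of the threshold.

Three questions remain. We do not know the best constant for adaptive algorithms. For tournaments we treated only a fixed noise level, and the case of noise that vanishes with $n$ is open. It would also be useful to know how the error changes when a transitive component is added to the random pay-offs.

\appendix

\section{Supplemental Proofs of Section~\ref{sec:prelim}}\label{apx:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Tucker's theorem \cite{Tucker} states that every skew-symmetric $A$ has a vector $x\ge0$ with $s=-Ax\ge0$ and $x+s>0$. Let $S$ be its support. Any equilibrium $y$ satisfies $y\cdot s+x\cdot(-Ay)=0$, and both terms are nonnegative. So $y$ is supported on $S$ and lies in $\ker A_S$. By genericity, $|S|$ is odd and this kernel is a line.

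(ii) If $h_i(A)\le0$, then $x^{(i)}$ extended by zero is an equilibrium of $A$, so $i\notin S$. If $i\notin S$, then $x$ restricts to $x^{(i)}$, and $h_i(A)=-s_i<0$.

(iii) Let $w\in\R^S$ span $\ker A_S$. By genericity, $w_i\ne0$ for $i\in S$ and $(Aw)_j\ne0$ for $j\notin S$. Since $(\Delta A\Delta)\Delta w=\Delta Aw$, exactly two of the $2^n$ sign matrices satisfy $S(\Delta A\Delta)=S$. Each $\Delta A\Delta$ has the law of $A$, so averaging over $\Delta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Differentiating $Ax=-s$ gives $(dA)x=-A\,dx-ds$. For the norm $(\sum_{i<j}a_{ij}^2)^{1/2}$, the map $dA\mapsto(dA)x$ is an isometry from the orthogonal complement of its kernel onto $x^\perp$. The map $(dx,ds)\mapsto A\,dx+ds$ of $U\oplus\R^{S^c}=x^\perp$ is block triangular, with determinant $\det A_U>0$. The coarea formula gives \eqref{eq:jac}.

The Gaussian density of $A$ is $(2\pi)^{-(n-1)/2}e^{-\|s\|^2/2}$ times the Gaussian density of $A^\perp$. Together with \eqref{eq:det}, this proves (ii). It also shows that $(x,s)$ has density $D_k(2\pi)^{-(n-1)/2}e^{-\|s\|^2/2}$ on each support of odd size. Multiplying by the $\chi_k$ density gives twice the standard Gaussian density of $z$, which proves (i).
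\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
We may assume $k\ge3$. In an orthonormal basis of $U$, the off-diagonal entries of $\operatorname{Pf}(A_U)A_U^{-1}$ are, up to sign, principal Pfaffians of order $k-3$. Lemma~\ref{lem:one}(ii) and \eqref{eq:det} give
\[
\E\|A_U^{-1}\|_F^2=(k-1)(k-2)(k-4)!!/D_k=k-1.
\]

By Lemma~\ref{lem:basic}(iii), the singular values of $A_S$ are distributed as those of an unconditioned Gaussian game of order $k$. Householder reflections reduce that game to a skew-symmetric tridiagonal matrix $H$ with independent superdiagonal entries $b_j\sim\chi_{k-j}$ \cite{DF}. Put $L=\lfloor k/4\rfloor$, $\omega_1=1$ and $\omega_{j+1}=\omega_jb_{2j-1}/b_{2j}$. For $j\le L$, the increments of $\log\omega_j$ are independent, with mean and variance $O(1/k)$. By Kolmogorov's inequality and a Gaussian tail bound, there is $K_0=K_0(\delta)$ such that, with probability at least $1-\delta$, we have $|\log\omega_j|\le K_0$ and $b_{2j-1}\le K_0\sqrt k$ for all $j\le L$.

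For $f\in\R^L$, put $w_{2j-1}=\omega_jf_j$ and let the other coordinates of $w$ vanish. With $f_{L+1}=0$, the only nonzero coordinates of $Hw$ are
\[
(Hw)_{2j}=b_{2j-1}\omega_j(f_{j+1}-f_j),\qquad j\le L.
\]
On the span of the first $m+1$ Dirichlet eigenvectors of the path, $\sum_j(f_{j+1}-f_j)^2\le(\pi(m+1)/L)^2\|f\|^2$. Thus $A_S$ has at least $m+1$ singular values that are at most $Km/\sqrt k$. Removing the zero singular value proves the claim.
\end{proof}

\section{Supplemental Proofs of Section~\ref{sec:upper}}\label{apx:upper}

\subsection{Proof of Theorem~\ref{thm:exact}}

Condition on $S(A)=S$, and write $\hat A=A+\sigma Z$, where $\sigma=T^{-1/2}$ and $Z$ is an independent Gaussian game. Let $\cG$ be the event $\sigma\|A_U^{-1}\|\|Z_U\|\le1/2$. By Lemma~\ref{lem:spec} and Markov's inequality, $\Pp(\cG^c)\le C\sigma n$. Define
\[
\xi=-\sigma(A_U+\sigma Z_U)^{-1}P_UZx\quad\text{on }\cG,
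\]
and put $\xi=0$ outside $\cG$ or if $k=1$. Then $\|\xi\|\le2\sigma\|A_U^{-1}P_UZx\|$, so $\E\|\xi\|\le2\sigma\sqrt n$. By Lemma~\ref{lem:one}, $\|\xi\|$ is independent of $(x,s)$. Given $(x,s,\|\xi\|)$, the direction of $\xi$ is uniform in $U$.

Put $y=x+\xi$. On $\cG$ we have $P_U\hat Ay=0$, so $(\hat Ay)_S$ is a multiple of $x$. Since $y^\top\hat Ay=0$ and $y\cdot x=1$, this multiple is zero. Therefore $S(\hat A)=S$ on $\cG$, unless $y_i\le0$ for some $i\in S$ or $(\hat Ay)_j>0$ for some $j\notin S$.

The first possibility requires $k\ge3$, and then $x_i$ has density at most $C\sqrt k$. Chebyshev's inequality gives
\[
\Pp(y_i\le0)\le\E\min\Bigl\{1,\frac{\|\xi\|^2}{(k-1)x_i^2}\Bigr\}\le C\,\E\|\xi\| .
\]
For the second, $(\hat Ay)_j=-s_j+(A^\perp\xi)_j+\sigma(Zy)_j$. Given $(x,\xi)$, the three terms are independent. The variable $s_j$ is half-normal, and the other two are centered Gaussians with variances $\|\xi\|^2$ and $\sigma^2(1+\|\xi\|^2)$. Hence $\Pp((\hat Ay)_j>0)\le C(\sigma+\E\|\xi\|)$. A union bound gives a total failure probability of at most $C\sigma n^{3/2}$. \qed

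\subsection{Proof of Theorem~\ref{thm:univ}}

We first show that approximate equilibria of a Gaussian game are close to the exact one.

\begin{lemma}\label{lem:robust}
For every $\delta>0$ there is $\epsilon>0$ such that a Gaussian game has the following property with probability $1-o(1)$. If $w\ge0$ is a unit vector and $(Aw)_i>\epsilon$ for at most $\epsilon n$ indices $i$, then $\|w-x\|\le\delta$.
\end{lemma}

\begin{proof}
We choose small constants $\gamma,\eta,\tau,\epsilon$ in this order, each depending on $\delta$ and the earlier ones. The constants $c,C$ are absolute. Let $\Gamma=\{i\in S:x_i\le\gamma/\sqrt n\}$. Let $V$ be the span of the singular vectors of $A_U$ with singular value below $\tau\sqrt n$. With probability $1-o(1)$,
\[
k\ge0.4n,\qquad\|x\|_4^4\le C/n,\qquad c\gamma n\le|\Gamma|\le C\gamma n,\qquad\|A\|\le3\sqrt n,\qquad\dim V\le\eta n,
\]
and at most $\eta n/2$ indices satisfy $\sqrt n\,x_i+s_i\le c\eta$. The statements on $(S,x,s)$ follow from Lemma~\ref{lem:one}(i), and the one on $V$ from Lemma~\ref{lem:basic}(iii) and the semicircle law. In particular, $\|x_I\|\le C(|I|/n)^{1/4}$ for all $I\subseteq[n]$.

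\emph{Two uniform estimates.}
Condition on such $(S,x,s)$. For $|I|\le\eta n$, put $U_0=\R^{S\setminus I}\cap x^\perp$ and $P_0=P_{U_0}$. Let $U_1$ be the orthogonal complement of $U_0$ in $\R^{S\cup I}\cap x^\perp$, which has dimension $|I|$. Define
\[
L_I=V+A_U^{-1}\bigl(P_U\R^{I\cap S}+P_UA\,\R^{I\setminus S}\bigr),
\qquad\Phi(\xi)=\|(\xi_\Gamma)_-\| .
\]
We claim that, with probability $1-o(1)$, for all such $I$,
\begin{equation}\label{eq:unif}
\Phi(\xi)\ge c\sqrt\gamma\,\|\xi\|\quad(\xi\in P_0L_I),
\qquad
\|P_0A\xi\|\ge\tfrac14\sqrt n\,\|\xi\|\quad(\xi\in U_1).
\end{equation}

By Lemma~\ref{lem:one}(ii), $P_0L_I$ is a uniformly random subspace of $U_0$, given its dimension. We need only consider dimensions at most $2\eta n$. The function $\Phi$ is $1$-Lipschitz, and a uniform unit vector $\xi\in U_0$ has $\E\Phi(\xi)^2\ge(|\Gamma\setminus I|-1)/(2n)\ge c\gamma$. By concentration on the sphere, $\Phi(\xi)\ge c\sqrt\gamma$ except with probability $2e^{-c\gamma n}$. Take a union bound over a net of size $(C/\sqrt\gamma)^{2\eta n}$ and over the at most $(e/\eta)^{\eta n}$ sets $I$. For small $\eta$, this proves the first estimate.

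Without the weight $\det(A_U)/D_k$, the map $P_0A:U_1\to U_0$ is a standard Gaussian matrix with at least $n/3$ rows and at most $\eta n$ columns. It violates the second estimate with probability at most $e^{-cn}$. The weight has second moment $k$ by \eqref{eq:det}. The Cauchy--Schwarz inequality and a union bound over $I$ prove the second estimate.

\emph{The deterministic argument.}
Let $w$ be as in the statement, and put $r=Aw$. Then $x\cdot r=s\cdot w$ and $x\cdot r_+\le C\epsilon^{1/4}\sqrt n$. Put $g_i=|r_i|$ for $i\in S$, and $g_i=\sqrt n\,w_i$ otherwise. Then
\[
\sum_i(\sqrt n\,x_i+s_i)g_i=2\sqrt n\,x\cdot r_+\le C\epsilon^{1/4}n .
\]
Let $I$ consist of the indices with $\sqrt n\,x_i+s_i\le c\eta$, together with the $\lfloor\eta n/2\rfloor$ other indices with the largest $g_i$. Outside $I$ we have $g_i\le\epsilon_1:=C\epsilon^{1/4}/\eta^2$. Thus $\|w_{S^c\setminus I}\|\le\epsilon_1$ and $\|r_{S\setminus I}\|\le\epsilon_1\sqrt n$.

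The identity $A_UP_Uw=P_Ur_S-P_UAw_{S^c}$ now shows that $P_Uw$ is within $4\epsilon_1/\tau$ of $L_I$. We choose $\epsilon$ so that $4\epsilon_1/\tau\le\gamma^{3/2}$. On the other hand, $P_0w=w_{S\setminus I}-t\,x_{S\setminus I}$ for some $0\le t\le1/\|x_{S\setminus I}\|\le2$. Since $w\ge0$, this gives $\Phi(P_0w)\le2\|x_\Gamma\|\le C\gamma^{3/2}$. The first estimate in \eqref{eq:unif} yields $\|P_0w\|\le C\gamma$.

Finally, write $w=(w\cdot x)x+P_0w+\xi+w_{S^c\setminus I}$ with $\xi\in U_1$. Apply $P_0A$, and use $P_0Ax=0$ and $\|P_0r\|\le\epsilon_1\sqrt n$. The second estimate in \eqref{eq:unif} gives $\|\xi\|\le C\gamma$. As $w\cdot x\ge0$, we conclude that $\|w-x\|\le C\gamma\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We use complete delocalization for Wigner matrices \cite{BK}. Consider a Hermitian matrix of order $k$ whose entries on and above the diagonal are independent and centered, have uniformly bounded moments of each order, and have variance one off the diagonal. For each fixed $\eta>0$, all its unit eigenvectors have sup-norm at most $k^{-1/2+\eta}$ with probability $1-o(1)$. Apply this to $\sqrt{-1}\,A_S$, using Lemma~\ref{lem:basic}(iii). We get $\|x(A)\|_\infty\le n^{-0.45}$ with probability $1-o(1)$, and likewise for $B$.

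(a) Fix $\delta>0$, and take $\epsilon$ from Lemma~\ref{lem:robust}. Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Let $\mathcal C$ be the set of pairs $(w,w')$ of nonnegative unit vectors with sup-norm at most $n^{-0.45}$ and $|\rho\,w\cdot w'-\cos\alpha(\rho)|\ge3\delta$. We may assume that $\mathcal C$ is nonempty. Put
\[
H(w,w')=\sum_i\bigl[\psi((Aw)_i)+\psi((Bw')_i)\bigr].
\]
For Gaussian games with correlation $\rho$, Theorem~\ref{thm:overlap} and Lemma~\ref{lem:robust} give $\min_{\mathcal C}H\ge\epsilon n$ with probability $1-o(1)$.

Let $\mathcal N\subseteq\mathcal C$ be a $1/n$-net with $\log|\mathcal N|=O(n\log n)$. Put $\Lambda=\log^2n$ and
\[
F=-\frac1{n\Lambda}\log\sum_{(w,w')\in\mathcal N}e^{-\Lambda H(w,w')}.
\]
Then $F=\min_{\mathcal C}H/n+o(1)$ whenever $\|A\|_F,\|B\|_F\le2n$. This event has probability $1-o(1)$ in both models.

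For $1\le l\le3$, the derivatives of $H$ of order $l$ in $(a_{ij},b_{ij})$ are $O(n^{-0.45l})$. Those of $F$ are therefore $O(\Lambda^{l-1}n^{-1-0.45l})$. For a fixed function $g$ with three bounded derivatives, the third derivatives of $g(F)$ are $O(\Lambda^2n^{-2.35})$. Replace the $\binom n2$ pairs one at a time by Gaussian pairs with the same covariance. By Taylor's theorem, $\E g(F)$ changes by $o(1)$ in total.

Taking $g$ to be a smooth step between $\epsilon/2$ and $3\epsilon/4$, we find that $\min_{\mathcal C}H>0$ with probability $1-o(1)$ in the original model. But $H(x(A),x(B))=0$. So $(x(A),x(B))\notin\mathcal C$ with probability $1-o(1)$, which proves the first claim.

Apply this to the games without move $n$. Their equilibria are independent of the last rows and have sup-norms tending to zero in probability. By Lindeberg's central limit theorem, $(h_n(A),h_n(B))$ converges to a standard Gaussian pair with correlation $\cos\alpha(\rho)$. Sheppard's formula proves the second claim.

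(b) Two conditionally independent copies of $A$ given the data satisfy the hypothesis of (a) with correlation $\rho$. Define $\bar x$, $\bar a$, $\tilde h$ and $\tilde h'$ as in the proof of Theorem~\ref{thm:curve}(a). The coordinates of $\bar a$ are i.i.d.\ and centered, with variance $\rho$ and covariance $\rho$ with the corresponding pay-offs. Also $\E\|\bar x\|_\infty\le\E\|x\|_\infty\to0$. Each pair to which we applied Sheppard's formula therefore has the same conditional covariance as before, and is asymptotically Gaussian by the central limit theorem. The formula holds up to $o(1)$, which suffices because $\alpha$ is fixed. The rest of that proof applies unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

Put $\theta=T^{-1/3}$. We choose a large $K$, a small $\eta$ and a small $\gamma$ in this order, all depending only on $\delta$. Increasing the budget only helps the learner. So, by decreasing $c_\delta$, we may assume that both $T$ and $n\theta$ exceed any given constant depending on $\delta$. Let $m$ be an even integer with $\eta n\theta\le m\le2\eta n\theta$.

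Give the learner $T$ additional rounds for free, and let $\hat A$ be their empirical mean. Let $\mathcal D$ consist of all the data and the learner's internal randomness. Suppose that the learner chose the pair $\{i,j\}$ a total of $N_{ij}$ times. The likelihood factorizes over the pairs for every sampling rule. Hence, given $\mathcal D$, the entries of $A$ above the diagonal are independent Gaussians with variances $v_{ij}=1/(1+T+N_{ij})$. These satisfy
\begin{equation}\label{eq:var}
v_{ij}\le1/T,\qquad\sum_{i<j}v_{ij}^{-1}\le2Tn^2 .
\end{equation}

\paragraph{A good event}
Let $V\subseteq U$ be spanned by the singular vectors of $A_U$ for its $m$ smallest singular values. With the coordinate vectors $e_i$, put
\[
w_{ij}=\|P_V(x_je_i-x_ie_j)\|^2,\qquad h_i=h_i\bigl(\sqrt{T/(T+1)}\,\hat A\bigr).
\]
The matrices $(x_je_i-x_ie_j)(x_je_i-x_ie_j)^\top$, $i<j$, sum to $I-xx^\top$. So $\sum_{i<j}w_{ij}=m$. Let $\cG$ be the event that $A$ is generic and the following hold:
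\begin{enumerate}
\item[(G1)] $\|x(A)-x(\hat A)\|\le K\theta$ and $\|A-\hat A\|\le K\sqrt{n/T}$;
\item[(G2)] $k\ge n/3$, $\|P_VA_U\|\le Km/\sqrt n$ and $\sum_{i<j}w_{ij}^2\le Km^2/n^2$;
\item[(G3)] $\sum_{i\in S(A)\triangle S(\hat A)}|h_i|\le Kn\theta^2$ and $\sum_ie^{-\gamma|h_i|/\theta}\le Kn\theta/\gamma$.
\end{enumerate}
We check that $\Pp(\cG)\ge1-\delta/2$ for some $K$ that does not depend on $\eta$ or $\gamma$.

For (G1), use Markov's inequality with \eqref{eq:finite} and $\E\|A-\hat A\|\le C\sqrt{n/T}$.

For (G2), the first two bounds follow from Theorem~\ref{thm:known} and Lemma~\ref{lem:spec}. For the third, we have
\[
\sum_{i<j}w_{ij}^2\le8\|x\|_4^4\sum_i\|P_Ve_i\|^4.
\]
Given $(S,x)$, the subspace $V$ is uniform in $U$, so the last sum has mean $O(m^2/k)$. Given $S$, the mean of $\|x\|_4^4$ is at most $3/k$. Markov's inequality applies again.

For (G3), each $h_i$ is standard Gaussian, so $\E e^{-\gamma|h_i|/\theta}\le\theta/\gamma$. A standard Gaussian pair $(h,h')$ with correlation $q$ satisfies $\E[|h|;hh'<0]=(1-q)/\sqrt{2\pi}$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:finite}, the first sum in (G3) has mean $O(n\theta^2)$. Markov's inequality gives both bounds.

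\paragraph{Each support is unlikely}
We claim that there is $c'=c'(K)>0$ such that, for every set $S$,
\begin{equation}\label{eq:atom}
\Pp(\cG,\ S(A)=S\mid\mathcal D)\le e^{-c'm}.
\end{equation}
Fix the data. If no matrix with support $S$ satisfies $\cG$, there is nothing to prove. Otherwise fix one such matrix $A^\circ$, with associated $x^\circ$, $V^\circ$ and $w^\circ_{ij}$. Put $\zeta=P_{V^\circ}Ax^\circ$, which is a linear function of $A$.

Suppose that $A$ satisfies $\cG$ and has support $S$. Then $(Ax)_S=0$, so
\[
\zeta=P_{V^\circ}A^\circ(x^\circ-x)+P_{V^\circ}(A-A^\circ)(x^\circ-x).
\]
Since $x^\circ-x\in\R^S$ and $\theta^3=1/T$, (G1) and (G2) give
\begin{equation}\label{eq:small}
\|\zeta\|\le2K\theta\Bigl(\frac{Km}{\sqrt n}+2K\sqrt{\frac nT}\Bigr)
\le4K^2\Bigl(\sqrt\eta+\sqrt{\theta/\eta}\Bigr)\sqrt{\frac mT}
\le\frac12\sqrt{\frac m{2KT}} .
\end{equation}
The last step holds when $\eta$ is small and $T$ is large.

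On the other hand, given $\mathcal D$, the vector $\zeta$ is Gaussian. Its covariance has operator norm at most $1/T$ and trace $\sum_{i<j}v_{ij}w^\circ_{ij}$. By H\"older's inequality, (G2) and \eqref{eq:var},
\[
m^3=\Bigl(\sum w^\circ_{ij}\Bigr)^3
\le\Bigl(\sum v_{ij}w^\circ_{ij}\Bigr)\Bigl(\sum(w^\circ_{ij})^2\Bigr)\Bigl(\sum v_{ij}^{-1}\Bigr)
\le2KTm^2\sum v_{ij}w^\circ_{ij}.
\]
Thus $\E[\|\zeta\|^2\mid\mathcal D]\ge m/(2KT)$. The norm $\|\zeta\|$ is a $T^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its variance is at most $1/T$, so its mean is at least $\frac34\sqrt{m/(2KT)}$ for large $m$. By Gaussian concentration, \eqref{eq:small} has conditional probability at most $e^{-m/(64K)}$. This proves \eqref{eq:atom}.

\paragraph{Few supports are near the output}
Keep the data fixed, so that $\hat S$ is fixed. Let $\mathcal F$ be the family of supports of matrices in $\cG$ that are within Hamming distance $\gamma n\theta$ of $\hat S$. Suppose that $\mathcal F$ contains a set $S^\circ$. For every $S\in\mathcal F$, the set $I=S\triangle S^\circ$ satisfies $|I|\le2\gamma n\theta$ and, by (G3), $\sum_{i\in I}|h_i|\le2Kn\theta^2$. Consequently
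\[
|\mathcal F|\,\gamma^{4\gamma n\theta}e^{-2K\gamma n\theta}
\le\sum_{I\subseteq[n]}\prod_{i\in I}\gamma^2e^{-\gamma|h_i|/\theta}
\le\exp\Bigl(\gamma^2\sum_ie^{-\gamma|h_i|/\theta}\Bigr)
\le e^{K\gamma n\theta}.
\]
Choose $\gamma$ so that $\gamma(3K+4\log(1/\gamma))\le c'\eta/2$. Then $|\mathcal F|\le e^{c'm/2}$. Summing \eqref{eq:atom} over $\mathcal F$ and averaging over the data, we obtain
\[
\Pp\bigl(|\hat S\triangle S(A)|\le\gamma n\theta\bigr)\le\Pp(\cG^c)+e^{-c'm/2}\le\delta,
\]
because $n\theta$ is large. This proves the theorem. \qed

\end{document}
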